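\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\qed}{\ \rule{0.08in}{0.08in}}

\begin{document}

\title{Performance Computation Is PSPACE-Hard in Block-Structured Supermarket Models with a Large Fixed Number of Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a supermarket model, each customer samples $d$ of $N$ identical first-come-first-served servers and joins a shortest sampled queue. When the input is a Markovian arrival process (MAP) and the service times are of phase type (PH), one would like to compute the stationary performance by a matrix-analytic method, as one does for $d=1$.

This paper proves that, for every fixed $d$ above an absolute constant, no polynomial-time method can do so, even approximately, unless P $=$ PSPACE. The numbers of phases are part of the input. (1) It is PSPACE-hard to decide whether the mean sojourn time is at least $1.65$ or at most $1.56$ mean service times. (2) This holds for Markov-modulated Poisson inputs, arbitrarily small load, service times with arbitrarily small coefficient of variation, and data written in unary. (3) The gap persists for all $N$ above a polynomial threshold, and hence as $N\to\infty$. The reason is that the model can run any monotone Boolean network: an unstable fixed point of the mean-field dynamics acts as a gate, and rare long service times act as wires. Small values of $d$, including $d=2$, remain open.
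\end{abstract}

\section{Introduction}

The supermarket model is the basic model of randomized load balancing. For Poisson inputs and exponential service times, Vvedenskaya et al.\ \cite{VDK} and Mitzenmacher \cite{Mit} showed that, at load $\rho<1$, the stationary fraction of servers with at least $k$ customers tends to $\rho^{(d^k-1)/(d-1)}$ as $N\to\infty$. See also Graham \cite{Gra} and Luczak and McDiarmid \cite{LM}. Thus a system with an enormous state space becomes easy to evaluate when it is large.

Much later work asks how far this simplification extends. For non-exponential service times, Aghajani and Ramanan \cite{AR} obtained the limit on finite time intervals. Bramson et al.\ \cite{BLP} identified the stationary limit for Poisson inputs when the hazard rate is decreasing or the load is small enough, and Van Houdt \cite{VH} gave a monotonicity method for hyperexponential service times.

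Less is known for non-Poisson inputs. Hurtado-Lange and Grosof \cite{HG} treated Markov-modulated shortest-queue routing in heavy traffic. Li and Lui \cite{LL10,LL} introduced the block-structured supermarket model, with MAP inputs and PH service times, and sought a matrix-analytic algorithm for its mean queue length and mean sojourn time. The aim is natural. For $d=1$ each server is a quasi-birth-and-death process (Neuts \cite{Neu}), whose basic matrix can be approximated in polynomially many arithmetic operations (Etessami et al.\ \cite{EWY}). The present paper asks whether an efficient algorithm can exist for larger $d$.

The closest earlier lower bounds concern multiclass systems. Papadimitriou and Tsitsiklis \cite{PT} proved that optimal control of queueing networks is intractable. Gamarnik \cite{Gam02,Gam07} and Gamarnik and Katz \cite{GK} proved undecidability results for stability and for exact stationary probabilities. There the computation is built into the customer classes, the routes or the policy. The supermarket model has one class, identical servers, one service per customer and a fixed symmetric policy. We know of no earlier hardness result for it.

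This paper makes three contributions, each for every fixed $d$ above an absolute constant. The first is that approximating the stationary mean sojourn time or mean queue length within $2\%$ is PSPACE-hard, both for finite $N$ and as $N\to\infty$ (Theorem \ref{The:Main}). The second is that a slotted mean-field version of the model can execute any monotone Boolean network (Theorem \ref{The:Sim}). The third is that a MAP/PH system with polynomially many phases and servers follows this computation for an exponentially long time (Theorem \ref{The:MF}). These are worst-case results: the inputs we construct are very bursty, and the polynomials have high degree.

Several ideas are borrowed. The tagged server is the cavity process used in \cite{BLP}. Emulating a network by one nonlinear element with delay lines is an idea of Appeltant et al.\ \cite{App} and Stelzer et al.\ \cite{Ste}. Restarting a computation at a geometric time, so that its result appears in a stationary distribution, is used in \cite{Gam07}. We also use double-rail logic \cite{Gol}, Sidon sets \cite{ET}, the Schwarzian derivative \cite{Sin} and Kurtz's martingale method \cite{Kur}.

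Section 2 describes the model and states the main result. Section 3 introduces a slotted nonlinear Markov process, and Section 4 finds an unstable fixed point for it. Section 5 turns this fixed point into a network of gates. Section 6 realizes the construction by a MAP and a PH distribution, and Section 7 computes the mean sojourn time. Section 8 lists open problems. Three technical proofs are placed in the appendices.

\section{Supermarket Model Description}

In this section, we first describe the model and state the main theorem. Then we give the computational problem from which we reduce.

\subsection{The model and the main result}

\textbf{Non-Poisson inputs:} Let $(C,D)$ be an irreducible MAP descriptor with $D=\mathrm{diag}(\lambda_1,\dots,\lambda_{m_A})$. The environment $J(t)$ has generator $C+D$, and customers arrive at rate $N\lambda_{J(t)}$. This is the diagonal case of the input in \cite{LL}. The stationary arrival rate per server is $\lambda$.

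\textbf{Non-exponential service times:} Service times are i.i.d.\ with PH representation $(\alpha,T)$ and mean $1/\mu$. The load is $\rho=\lambda/\mu$.

\textbf{Arrival and service disciplines:} A customer samples $d$ servers uniformly with replacement and joins one with the fewest customers, breaking ties uniformly. Service is in order of arrival.

Let $E[Q_d]$ be the stationary mean number of customers at a server and $E[T_d]$ the mean sojourn time. By Little's formula, $\mu E[T_d]=E[Q_d]/\rho$.

\begin{The}\label{The:Main}
There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$, a rational $\varepsilon\in(0,1)$ and a language $\mathcal L$ in PSPACE. From a word $\omega$ one can compute in polynomial time rational data $(C,D,\alpha,T)$ and an integer $N_0$, all written in unary, such that:

(1) $D$ is diagonal, $\rho\le\varepsilon$, and the service time is a mixture of Erlang distributions with squared coefficient of variation at most $\varepsilon$.

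(2) For every $N\ge N_0$ the model is stable, and
\[
\mu E[T_d]\ge1.65\ \text{ if }\omega\in\mathcal L,\qquad
\mu E[T_d]\le1.56\ \text{ if }\omega\notin\mathcal L .
\]
\end{The}

It follows that it is PSPACE-hard to approximate $E[T_d]$ or $E[Q_d]$ with relative error $2\%$, or the mean waiting time with relative error $7\%$. The same holds if we only ask to approximate some limit point of these quantities as $N\to\infty$.

\begin{Rem}
Sections 6 and 7 of \cite{LL} give the limit $E[Q_d]=\sum_{k\ge1}\rho^{(d^k-1)/(d-1)}$ for all MAP inputs and PH service times. This would imply $E[Q_d]/\rho\le1/(1-\rho)$, so by Theorem \ref{The:Main} the formula does not hold in that generality. The theorem also says that no efficiently computable formula can replace it, unless P $=$ PSPACE. No result of \cite{LL} is used below.
\end{Rem}

\subsection{Boolean networks}

A \emph{network} has gates $1,\dots,n$. Gate $i$ has an initial value in $\{0,1\}$, a threshold $\nu_i\in\{1,2\}$, and two distinct input gates other than $i$. A \emph{wire} is a pair $e=(j,i)$ with $j$ an input of $i$. Cycle $0$ assigns the initial values. In each later cycle the gates are updated in the order $1,\dots,n$. Gate $i$ takes the value $1$ exactly when the latest values of its inputs add up to at least $\nu_i$. Thus each gate is an OR or an AND.

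\begin{Lem}\label{Lem:Net}
For $\mathcal L$ in PSPACE, one can compute from $\omega$ in polynomial time a network, with $n$ above any prescribed constant, such that in every cycle after the $2^n$th, all but at most $\sqrt n$ gates have the value $1\{\omega\in\mathcal L\}$.
\end{Lem}

\textbf{Proof:} Take a polynomial-space machine for $\mathcal L$ whose halting configurations are fixed and which has a bit indicating acceptance. Its next-configuration map has a polynomial-size circuit. If each bit is carried together with its complement, De Morgan's laws remove all negations. Add three OR gates with initial value $0$ that read one another. A value can then be copied by taking its OR with one of them.

List the circuit gates in topological order, followed by gates that copy the outputs of the circuit. These last gates serve as its inputs and initially hold the starting configuration. Each cycle now performs one step of the machine. If there are $n_1$ gates so far, after padding, the machine halts within $2^{n_1}$ cycles. Append $n_1^2$ gates that copy the acceptance bit. This completes the proof.\qed

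\medskip
\textbf{Notation.} The letter $c$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $d$ and $\varepsilon$. We write $o(1)$ for a quantity that can be made smaller than any given absolute constant by taking first $d$ large, and then $n$ large in terms of $d$ and $\varepsilon$, uniformly in all other variables.

\section{A Slotted Nonlinear Markov Process}

In this section, we first define a mean-field model in which customers arrive in bursts. Then we describe the effect of a large burst and of a small burst.

\subsection{The tagged server}

Time is divided into slots $t=0,1,\dots$. Customers have i.i.d.\ \emph{lengths}, which are even numbers of slots. A customer is \emph{short}, of length $2$, with probability $1-\bar p$, and \emph{long} otherwise. Later $\bar p$ will tend to $0$ as $n\to\infty$. The state of a server consists of its \emph{level} $Q$, the number of its customers, and the residual length of the customer in service.

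Slot $t$ begins with a \emph{burst} of size $a_t\ge0$. During the burst an inner time $s$ runs through $[0,a_t]$, customers arrive, and no service is given. Then the residual length decreases by one. If it reaches zero, the customer leaves and the next one, if any, starts in slot $t+1$. A customer who finds the server idle in burst $t$ starts in slot $t$. A slot with $a_t=0$ is \emph{silent}.

For a law $x$ of the state, let $u_k$ be the probability that $Q\ge k$, and put
\[
r_k(x)=\sum_{j=0}^{d-1}u_k^{\,j}u_{k+1}^{\,d-1-j},\qquad\text{so that}\qquad (u_k-u_{k+1})r_k=u_k^d-u_{k+1}^d .
\]
If $x$ is the empirical law of $N$ servers, an arrival joins a given server of level $k$ with probability $r_k/N$. The rate $r_k$ is nonincreasing in $k$, is at most $du_k^{d-1}$, and is $d^2$-Lipschitz in the supremum norm of $(u_k)$.

\begin{Def}
A $\zeta$-\emph{solution} is a single server, idle at slot $0$, which at level $k$ in burst $t$ receives customers at a deterministic rate $\tilde r_k(t,s)\in[0,d]$ satisfying $|\tilde r_k(t,s)-r_k(x)|\le\zeta$, where $x$ is its own current law. A burst with $\tilde r_k=r_k(x)$, from any initial law, is called \emph{exact}.
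\end{Def}

We construct such a server from a Poisson stream of \emph{candidates} of rate $d$ in inner time, each accepted with probability $\tilde r_k/d$. Its level is at most that of the \emph{dominating queue}, which accepts every candidate.

\subsection{Large bursts}

Let $u_k^0(s)$ and $r_k^0(s)$ refer to the exact burst started from an idle server, and let
\[
\psi(z)=\frac1{d-1}\log\left(1+e^{(d-1)z}\right).
\]
The next lemma says that a large burst brings nearly all servers to the same level.

\begin{Lem}\label{Lem:Large}
Let $d\ge4$.

(1) In any burst of a $\zeta$-solution, $E(k-Q(s))^+\le\psi(k-s)+\zeta s$. Also, $\sum_{j>k}u_j^0(s)\le\psi(s-k)$.

(2) If $u_1(0)\le b$ in such a burst, then $|u_k(s)-u_k^0(s)|\le2(kb+\zeta s)$.

(3) For every integer $H\ge1$, $\int_0^Hr_H^0(s)\,ds\le c/d$.
\end{Lem}

\textbf{Proof:} See Appendix A.\qed

\subsection{The Lipschitz condition for small bursts}

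Over a short period we treat a server with a long customer in service as \emph{frozen}: it receives customers but completes none. Let $z_k$ be the probability of being frozen at level $k$. Let $o_k$ be the probability of being at level $k$, not frozen, with residual length $1$. The \emph{reduced law} has the coordinates
\[
F_{2k-1}=u_k,\qquad F_{2k}=u_k-o_k,\qquad z_k\qquad(k\ge1).
\]
Define the \emph{work} of a busy server that is not frozen as $2(Q-1)$ plus its residual length. Such a server counts in $F_w$ exactly when its work is at least $w$. Every coordinate other than $F_1$ is at most $F_2$. We use the norm
\[
\|(F,z)\|=\max\Big\{\sup_w\gamma^w|F_w|,\ \sup_k\gamma^{2k}|z_k|\Big\},\qquad\gamma=0.995 .
\]
The service part of a slot is the bounded linear map
\begin{equation}\label{Eq:Serv}
F_{2k-1}\leftarrow F_{2k},\qquad F_{2k}\leftarrow F_{2k+1}+z_k,\qquad z_k\leftarrow z_k+\bar p\,o_{k+1}.
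\end{equation}

For large $d$, a burst first fills the idle servers and then the servers of level $1$. We need this also for differences of laws that are arbitrarily close to each other.

\begin{Lem}\label{Lem:Lip}
Consider an exact burst of size $a\le2$ on reduced laws, and the following two limit maps. Variables $u_k,o_k,z_k$ that are not mentioned stay unchanged.

(1) Where $u_1+a\le0.999$, the limit map is $u_1\leftarrow u_1+a$.

(2) Where $u_1\le0.999$, $u_1+a\ge1.001$ and $u_1+u_2+a\le1.999$, put $g=(u_1+a-1)/(1-u_2)$. The limit map is
\[
u_1\leftarrow1,\quad u_2\leftarrow u_1+u_2+a-1,\quad o_1\leftarrow(1-g)o_1,\quad o_2\leftarrow o_2+go_1,
\]
with $z_1,z_2$ transformed like $o_1,o_2$.

In each case, the exact map minus the limit map has norm $o(1)$ and Lipschitz constant $o(1)$. In case (1) this holds jointly in the law and in $a$. In both cases $u_2\le0.9995$ throughout the burst.
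\end{Lem}

\textbf{Proof:} See Appendix B.\qed

\section{An Unstable Fixed Point}

In this section, we first give a periodic input whose limit dynamics has a repelling fixed point and an attracting orbit of period two. Then we find a perturbation that the fixed point amplifies.

A \emph{step} consists of seven slots with burst sizes
\[
1.4,\ 0,\ 1,\ 0,\ 1,\ 0,\ 0 .
\]
Let $\Psi$ be the exact map of a step on reduced laws. Let $\Psi_\infty$ be the map obtained from Lemma \ref{Lem:Lip}(2) and from (\ref{Eq:Serv}) with $\bar p=0$.

Suppose that $z=0$. A limit burst followed by two services replaces $u_1$ by $u_1+u_2+a-1$, replaces $o_1$ by $o_2+go_1$, and moves the higher levels down by one. So $\Psi_\infty$ replaces $F_w$ by $F_{w+7}$ for $w\ge2$, and replaces $F_1$ by
\begin{equation}\label{Eq:Phi}
\Phi=0.4+F_1+F_3+F_5+F_7-o_1g_1g_2g_3-o_2g_2g_3-o_3g_3-o_4,
\end{equation}
where $o_k=F_{2k-1}-F_{2k}$ and
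\[
g_1=\frac{0.4+F_1}{1-F_3},\qquad g_2=\frac{0.4+F_1+F_3}{1-F_5},\qquad g_3=\frac{0.4+F_1+F_3+F_5}{1-F_7}.
\]

Let $x(y)$ be the law of a server that has work $1$ with probability $y$ and is idle otherwise. For $y\in I=[0.4,0.598]$, all three bursts satisfy the inequalities of Lemma \ref{Lem:Lip}(2) with a margin, and
\[
\Psi_\infty(x(y))=x(\phi(y)),\qquad\phi(y)=f-yf^3,\qquad f=y+0.4 .
\]

\begin{Lem}\label{Lem:Map}
The map $\phi$ is decreasing on $I$ and sends $I$ into its interior. It has a fixed point $y^*\in(0.517,0.518)$ with $\sigma=-\phi'(y^*)>1.07$. It exchanges two points $y_-\in(0.420,0.422)$ and $y_+\in(0.587,0.589)$. The function $\phi(\phi(y))-y$ is positive on $[0.4,y_-)\cup(y^*,y_+)$ and negative on $(y_-,y^*)\cup(y_+,0.598]$.
\end{Lem}

\textbf{Proof:} On $I$ we have $\phi'=1+1.2f^2-4f^3\in[-1.8,-0.28]$, $\phi''\le-5.76$ and $|\phi'''|\le21.6$. Hence $\phi'\phi'''<\frac32(\phi'')^2$, that is, the Schwarzian derivative of $\phi$ is negative. This property passes to $h=\phi\circ\phi$, where it says that $(h')^{-1/2}$ is strictly convex. So $h'=1$ has at most two solutions, and $h$ has at most three fixed points.

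Rounded to four decimals, the values of $\phi$ are
\[
\begin{array}{c|cccccc}
y&0.4&0.42&0.422&0.517&0.518&0.598\\\hline
\phi(y)&0.5952&0.5884&0.5876&0.5183&0.5173&0.4036
\end{array}
\]
and $h(0.42)=0.4202$, $h(0.422)=0.4216$, $\phi'(0.517)=-1.0753$. These values locate $y_-$, $y^*$ and $y_+=\phi(y_-)$, and give the signs to the left of $y^*$. The signs to the right follow from $h'(y^*)>1$ and $h(0.598)<0.598$. This completes the proof.\qed

\medskip
Let $\mathcal J$ be the derivative of $\Psi_\infty$ at $x(y^*)$. The limit maps are smooth, and nonlinear in finitely many coordinates only. So Lemma \ref{Lem:Lip} gives, for small $\eta$ and reduced laws $x,x'$ within distance $2\eta$ of $x(y^*)$,
\begin{equation}\label{Eq:Lin}
\|\Psi(x)-\Psi(x')-\mathcal J(x-x')\|\le(c\eta+o(1))\|x-x'\| .
\end{equation}
Let $\mathbf e_1$ be the unit vector of the coordinate $F_1$. Let $\xi$ be the vector with $F_w=1$ for odd $w$ and all other coordinates zero.

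\begin{Lem}\label{Lem:Cone}
There is a bounded linear functional $\Lambda$ with $\Lambda\mathbf e_1=1$ and $\Lambda\xi\ge1$, and for each $c_0$ there is $\kappa_0>0$, such that the following holds. If $\|v_0\|\le c_0\Lambda v_0$ and
\[
\|v_{i+1}-\mathcal Jv_i\|\le\kappa_0(\|v_i\|+\Lambda v_0)\qquad(0\le i<j),
\]
then $(-1)^j\Lambda v_j\ge1.06^j\Lambda v_0$.
\end{Lem}

\textbf{Proof:} Write $v=(v^1,\bar v)$, where $v^1$ is the coordinate $F_1$. Then
\[
\mathcal Jv=(-\sigma v^1+\varphi(\bar v),\ G\bar v)
\]
with $\varphi$ and $G$ bounded and linear. The operator $G$ multiplies $z_1$ by $(1-f)^3$ and preserves $z_1+z_2,z_3,z_4,\dots$. It replaces $F_w$, $w\ge2$, by $F_{w+7}$ plus a bounded linear function of $z$. Hence $\|G^i\|\le c(i+1)\gamma^{-7i}$, where $\gamma^{-7}<1.036$. Define
\[
\Lambda v=v^1+\sum_{i\ge0}(-\sigma)^{-i-1}\varphi(G^i\bar v).
\]
Then $\Lambda\mathcal J=-\sigma\Lambda$.

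By (\ref{Eq:Phi}), the derivatives of $\Phi$ in $F_2,F_4,F_6,F_8$ are $f^3,f^2,f,1$, which are positive. Those in $F_3,F_5,F_7$ are
\[
1-f^2-y^*f^2(2+f),\qquad1-f-y^*f^2(1+f),\qquad-y^*f^3,
\]
which are negative. The vector $G^i\bar\xi$ is the indicator of the odd indices when $i$ is even, and of the even indices when $i$ is odd. So every term of the series for $\Lambda\xi$ is positive, and $\Lambda\xi\ge1$.

The norm $|\bar v|=\sup_i1.04^{-i}\|G^i\bar v\|$ is equivalent to $\|\bar v\|$ and satisfies $|G\bar v|\le1.04|\bar v|$. Choose $c_1\ge1$, depending only on $c_0$, so that $v_0$ lies in the cone $|\bar v|\le c_1|\Lambda v|$. In this cone $\|v\|\le cc_1|\Lambda v|$. If $v_i$ lies in the cone and $|\Lambda v_i|\ge\Lambda v_0>0$, then
\[
-\frac{\Lambda v_{i+1}}{\Lambda v_i}\ge\sigma-cc_1\kappa_0,\qquad|\bar v_{i+1}|\le(1.04+c\kappa_0)c_1|\Lambda v_i| .
\]
For small $\kappa_0$ the ratio is at least $1.06$ and $v_{i+1}$ lies in the cone. Induction completes the proof.\qed

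\section{Simulation of Boolean Networks}

In this section, we first define the bursts and the lengths that encode a network. Then we analyze one gate, show how rare long customers carry its value to another gate, and choose the thresholds.

\subsection{The schedule}

For a network with $n$ gates, put
\begin{gather*}
p=n^{-100},\qquad\beta=n^8p,\qquad K=10^6\lceil\log_2n\rceil,\qquad H=10dK,\qquad m=K^3,\\
t_*=3H+7m,\quad M=t_*+3H,\quad\ell=\lceil200d/\varepsilon\rceil M,\quad P=7n^3,\quad B=n^3P\ell .
\end{gather*}
For large $n$ we have $B\le n^7$. Let $\eta>0$ be a small absolute constant, fixed in the proof of Theorem \ref{The:Sim}.

A \emph{block} consists of $\ell$ slots, and a cycle consists of $P$ blocks. In every cycle, gate $i$ uses block number $b_i=2ni^2+i$. These blocks are \emph{active}, and the others are silent. An active block has a \emph{seed} $\theta$ with $|\theta-y^*|\le\eta$. Counting offsets from its first slot, it contains the following bursts.

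\begin{itemize}
\item At offset $0$, a \emph{lifting burst} of size $H$. It moves servers that are still serving a long customer far above the levels used by the gate.
\item At offset $3H-1$, a \emph{seed burst} of size $\theta$.
\item From offset $3H$, a \emph{run} of $m$ steps. It amplifies a small deviation from $y^*$ into one of the two phases of the period-two orbit.
\item At offset $t_*$, a \emph{writing burst} of size $K-\theta$. The parities of the slots in which its customers start will record the result.
\end{itemize}

The total size of these bursts is $A=H+3.4m+K\le M$, whatever the seed.

For a wire $e=(j,i)$, let $g_e\in\{1,\dots,P-1\}$ be $b_i-b_j$ modulo $P$. A customer has \emph{type} $e$ with probability $p$, and then its length is the even number
\[
L_e=g_e\ell+H-K-t_*\le P\ell .
\]
All other customers are short, so $\bar p=2np$. A customer of type $e$ who starts at offset $t_*+i$ of a block leaves just before offset
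\begin{equation}\label{Eq:End}
i+H-K
\end{equation}
of the block that comes $g_e$ blocks later. Here $i$ and the offset may be negative.

For $i\ne j$, the difference $b_i-b_j$ determines $i-j$, then $i^2-j^2$, and hence $(i,j)$. Since $P>2b_n$, this remains true modulo $P$. Therefore \emph{two active blocks are $g_e$ blocks apart only if they belong to the two ends of $e$.}

Any $i\ge\ell$ consecutive slots meet at most $3i/\ell$ blocks, so over these slots
\begin{equation}\label{Eq:Load}
\sum a_t\le\frac{i}{60d}.
\end{equation}
With $\vartheta=1/(P\ell)$, a length $L$ satisfies $Ee^{\vartheta L}\le1+5\vartheta$. By Chernoff's bound, the candidates of these slots have total length above $i/2$ with probability at most $e^{-\vartheta i/8}$. Summing over $i\ge B$ and using the dominating queue, we obtain at all times
\begin{equation}\label{Eq:Dom}
\mathbb P(\text{busy throughout the last $B$ slots})\le e^{-n^2},\qquad E[Q;\,Q>B]\le e^{-n^2}.
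\end{equation}
The number of long candidates in $2B$ slots is Poisson with mean at most $\beta$.

\subsection{Analysis of one block}

From now on, a \emph{solution} means a $p^2$-solution for this schedule, with any seeds in the allowed range. In an active block, let $x_j$ be the reduced law after $j$ steps of the run, and let $y_j$ be its coordinate $F_1$. Let $\pi_t$ be the probability that a service starts at offset $t$, and put $R(i)=\sum_{t_*+i<t\le M}\pi_t$.

\begin{Lem}\label{Lem:Block}
Every solution has the following properties.

(1) At the start of each block, the server is busy with probability at most $2\beta$.

(2) In a lifting burst, $\tilde r_k=r_k^0+O(H\beta)$ for all $k$, and $\tilde r_k=O(\beta^2)$ for $k\ge H+K/10$. In all other bursts, $\tilde r_k=O(\beta^2)$ for $k\ge4dK$.

(3) In each run, $y_j\in I$, $\|x_j-x(y_j)\|=o(1)$, $y_0=\theta+o(1)$ and $y_{j+1}=\phi(y_j)+o(1)$.

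(4) In each active block, $\sum_{t\le M}\pi_t=A+O(M\beta)$, and for $0\le i\le1.5K$,
\[
R(i)=K-1-\theta-\lfloor i/2\rfloor+y_m1\{i\text{ even}\}+o(1).
\]
\end{Lem}

\textbf{Proof:} We use induction over the blocks.

\textbf{Step one: The start of the block.} Apply (\ref{Eq:Dom}), and (2) for the earlier blocks. Outside an event of probability $\beta+O(B\beta^2)\le2\beta$, in the last $B$ slots the server has been idle at some time, has had no long candidate, and has accepted nobody at a level $\ge H+K/10$. It is then idle now, because the last $3H$ slots were silent. This proves (1).

\textbf{Step two: The lifting burst.} Lemma \ref{Lem:Large}(2) gives $|u_k-u_k^0|=O(H\beta)$ for $k\le2H$. By Lemma \ref{Lem:Large}(1), $u_k^0\le e^{-K}$ for $k\ge H+K/10$. By monotonicity in $k$, the first bound holds for all $k$. The two claims about this burst follow from the Lipschitz bound for $r_k$ and from $r_k\le du_k^{d-1}$.

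Call the server \emph{ordinary} if it is idle at the start of the block and just before the seed burst, and has no long candidate in the block. We have shown that this has probability $1-O(\beta)$. Since the number of candidates in the block is Poisson with mean $dA$, the complementary event contributes $O(M\beta)$ to the expected numbers of arrivals and of service starts at offsets up to $M$.

\textbf{Step three: The run.} Lemma \ref{Lem:Lip}(1) gives the claims for $x_0$. Suppose that $u_2\le0.9995$ in all bursts so far, from the seed burst on. Then the rates at levels $\ge2$ are at most $\kappa=d(0.9995)^{d-1}+p^2=o(1)$.

Suppose an ordinary server has level at least $2+h$, where $h\ge1$, and last had level at most $2$ in the slot $i$ slots earlier. It has since completed at least $\lfloor i/2\rfloor$ services. So it has accepted at least $h+\lfloor i/2\rfloor$ customers at rate at most $\kappa$, in inner time at most $2(i+1)$. The Poisson tail bound gives
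\begin{equation}\label{Eq:Tail}
\mathbb P(\text{ordinary},\ Q\ge2+h)\le\sum_{i\ge0}(4e\kappa)^{h+\lfloor i/2\rfloor}\le4(4e\kappa)^h .
\end{equation}
An ordinary server with level at most $2$ after the last burst of a step has work at most $1$ at the end of the step. Hence $F_2=o(1)$ there, uniformly in the number of steps already made.

So $\|x_j-x(y_j)\|=o(1)$, and Lemma \ref{Lem:Lip}(2) applies to the three bursts of the next step. The rate errors and the departures of long customers change the law by $O(\beta)$. We get $y_{j+1}=\phi(y_j)+o(1)\in I$, and $u_2\le0.998+o(1)$ during this step. This proves (3) by induction on $j$.

\textbf{Step four: The writing burst.} This burst has more than $3dK$ candidates with probability at most $e^{-K}$. With (\ref{Eq:Tail}), this gives $u_{4dK}=O(\beta)$ from the seed burst on, which completes (2). Outside an event of probability $O(\beta)$, the server is ordinary and idle again by offset $t_*+8dK\le M$. A burst of size $a$ brings $a(1+O(p^2))$ customers on average. This proves the first part of (4).

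By (\ref{Eq:Tail}), the mean level of an ordinary server before the writing burst is $y_m+o(1)$. By Lemma \ref{Lem:Large}(1), its level afterwards is at least $0.9K$ outside an event of probability $O(\beta)$. The mean number of waiting customers is therefore $R(0)=y_m+K-\theta-1+o(1)$. A service starts at offset $t_*+1$ with probability $y_m+o(1)$. For $i\le1.5K$, exactly one service starts in the two slots following $t_*+i$, outside an event of probability $O(\beta)$. So $R(i+2)=R(i)-1+O(\beta)$. This completes the proof.\qed

\medskip
We say that a block has \emph{output} $1$ if $(-1)^j(y_j-y^*)\ge\eta/4$ for some $j\le K$, and output $0$ if $(-1)^j(y_j-y^*)\le-\eta/4$ for some $j\le K$. The map $\phi\circ\phi$ is increasing, and away from its fixed points its displacement is bounded away from zero. So Lemmas \ref{Lem:Map} and \ref{Lem:Block}(3) show that output $1$ implies
\begin{equation}\label{Eq:Out}
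y_j=y_++o(1)\ \text{ for even }j\ge2K,\qquad y_j=y_-+o(1)\ \text{ for odd }j\ge2K .
\end{equation}
Output $0$ implies the same with $y_+$ and $y_-$ exchanged. In particular, a block has at most one output.

Fix rationals $\theta_-,\theta_+$ with $\eta/2<\pm(\theta_\pm-y^*)<\eta$. The seed $\theta_+$ forces output $1$, and $\theta_-$ forces output $0$.

\subsection{Long customers as wires}

The next lemma is the key estimate. To first order in $p$, the only trace of the past at the start of a run is left by the two input gates, and it points in the direction $\xi$.

\begin{Lem}\label{Lem:Wire}
Take two solutions, and in each of them a block of the same gate in some cycle after cycle $0$. Let $\theta,\theta'$ be the seeds of these blocks. Let $Y,Y'$ be the sums of $y_m$ over the latest blocks of the two input gates. Then
\begin{equation}\label{Eq:Wire}
\|x_0-x_0'-(\theta-\theta')\mathbf e_1-p(Y-Y')\xi\|\le(c\eta+o(1))p+o(1)|\theta-\theta'| .
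\end{equation}
Moreover, in each of the two blocks, $\|x_{j+1}-\Psi(x_j)\|=o(1)p$ for $0\le j<m$.
\end{Lem}

\textbf{Proof:} Call a quantity \emph{negligible} if it is $O(B^2\beta^2)=O(n^{30}p^2)$. We compute the reduced law just before the seed burst. Since $\gamma^{K/10}\le p^2$, only the $F_w$ with $w\le K/10$ and the $z_k$ with $k\le K/20$ matter.

Consider the last $2B$ slots up to the end of the present block. By (\ref{Eq:Dom}) and Lemma \ref{Lem:Block}(2), outside an event of negligible probability:
\begin{itemize}
\item the server is idle at some time in the first half of this period, or the period reaches back to slot $0$;
\item it has at most one long candidate in the period;
\item it accepts nobody at the high levels listed in Lemma \ref{Lem:Block}(2).
\end{itemize}
After that idle time its level never exceeds $H+K/10$. So it empties in any $2H+K/5$ silent slots in which it serves only short customers. If it has no long customer, it is idle before the seed burst. Otherwise its long customer, of some type $e$, starts in an active block $b$ at an offset at most $t_*+8dK$. By (\ref{Eq:End}), it leaves at an offset in $(-M,2H)$ relative to block $b+g_e$.

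In particular, no long customer leaves during the seed slot or the run of the present block. The rate errors $p^2$ have an effect $O(p^2)$ over one step, by Gronwall's inequality. This proves the last assertion of the lemma.

Lengths may be revealed when services start. So the probability that the only long customer has type $e$ and starts at offset $t$ of block $b$ is $p(\pi_t+O(\beta))$. Let $b^*$ be the present block. There are four cases.

\textbf{Case one:} $b+g_e<b^*$. The server is idle before the seed burst.

\textbf{Case two:} $b=b^*$. The server was idle before the lifting burst. The law of its level after that burst is within $O(H^2\beta)$, in total variation, of the law given by $u^0(H)$. The probability that one of these customers is long is $O(H\bar p)$. So, up to a negligible error, this case contributes the same vector in both solutions.

\textbf{Case three:} $b<b^*<b+g_e$. The server is frozen. It has passed the present lifting burst while frozen, so its level is at least $H-K/10$, up to a negligible error, by Lemmas \ref{Lem:Block}(2) and \ref{Lem:Large}(1). By Lemma \ref{Lem:Block}(4), each pair $(b,e)$ contributes $pA$ to every relevant $F_w$ and nothing to the relevant $z_k$, with a negligible total error. The number of such pairs depends only on the gate.

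\textbf{Case four:} $b+g_e=b^*$. Then $e$ is an input wire of the gate, and $b$ is the latest block of that input. Let the long customer start at offset $t_*+i$, and let $h\le H+K/10$ be the level after the present lifting burst. If the long customer left before this burst, the server is idle before the seed burst. Otherwise, by (\ref{Eq:End}), its work before the seed burst is
\[
\big(i+H-K+2(h-1)-(3H-1)\big)^+=\big(i-K-1+2(h-H)\big)^+ .
\]
So only $i\ge0$ contributes, and the work is at least $w$ exactly when $i>w+K-2(h-H)$.

Let $k\le n$ be the number of lifting bursts after block $b$, up to and including the present one. Let $h^-$ and $h^+$ be the final levels of pure birth processes, started at $0$ and at $H$, that pass through $k$ bursts with rates $r^0(s)$, $0\le s\le H$. Their laws depend only on the wire.

After the first burst, their means are $H$ and at most $H+c/d$, by Lemma \ref{Lem:Large}(3). The rates are nonincreasing in the level, so the two processes can be kept ordered, and the difference of their means cannot increase. Thus
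\[
0\le Eh^+-Eh^-\le c/d .
\]
By Lemma \ref{Lem:Large}(1), both lie within $K/10$ of $H$ after each burst, outside an event of probability $O(p^2)$. This event changes their means by $o(1)$.

Our server has level at most $4dK\le H$ before the first of these bursts. Afterwards its level exceeds $4dK$, so it accepts customers in lifting bursts only. By Lemma \ref{Lem:Block}(2), for each $i\ge0$ we can couple it so that $h^-\le h\le h^+$, outside an event of conditional probability $O(nH^2\beta)$. Summing over $i$, the contribution of the wire to $F_w$ lies, up to a negligible error, between the two numbers
\[
p\,E\big[R\big(w+K-2(h^\mp-H)\big)\big],
\]
where $R$ refers to block $b$. Outside the exceptional event, the argument of $R$ lies in $[0.8K,1.3K]$ and has the parity of $w$. By Lemma \ref{Lem:Block}(4), the contribution is within $(\eta+o(1))p$ of
\[
p\big(K/2-1-y^*-\lfloor w/2\rfloor+Eh^--H+y_m1\{w\text{ even}\}\big).
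\]
Only the last term depends on the solution. This case contributes nothing to the $z_k$.

Adding the four cases, the two laws before the seed burst differ by $p(Y-Y')$ in the coordinates $F_w$ with $w$ even, up to an error of norm $(c\eta+o(1))p$. By Lemma \ref{Lem:Lip}(1), the seed bursts add $\theta-\theta'$ to the differences in $F_1$ and $F_2$, with an error $o(1)(p+|\theta-\theta'|)$. One application of (\ref{Eq:Serv}) gives (\ref{Eq:Wire}). This completes the proof.\qed

\subsection{Choice of the seeds}

\begin{The}\label{The:Sim}
Let $d$ exceed an absolute constant, and let $n$ be large in terms of $d$ and $\varepsilon$. Given a network with $n$ gates, one can compute in polynomial time rational seeds $\theta_1,\dots,\theta_n$, with polynomially bounded denominators, that have the following property. Use the seeds $\theta_\pm$ in cycle $0$ according to the initial values, and use $\theta_i$ for gate $i$ in all later cycles. Then, in every solution, the output of each active block is the value of its gate in that cycle.
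\end{The}

\textbf{Proof:} \textbf{Step one: Trial solutions.} Fix a gate $i$. For each $\theta$ in a uniform grid of $[\theta_-,\theta_+]$ with $p^{-2}$ intervals, consider the schedule in which gate $i$ has seed $\theta$ in cycle $1$ and all earlier active blocks have seed $\theta_-$.

We can compute a solution for this schedule in polynomial time. Cut the bursts into intervals of length at most $p^3$. At the start of each interval, compute the current law within $p^3$ in total variation, and use the rates of the computed law on that interval. The rate error is $O(p^3)\le p^2$. By (\ref{Eq:Dom}), levels above $B$ may be discarded. So the computation multiplies polynomially many stochastic matrices of polynomial size, and the rounding errors only add up.

By (\ref{Eq:Out}), the computed value of $y_m$ is below $1/2$ for $\theta=\theta_-$ and above $1/2$ for $\theta=\theta_+$. Choose neighboring grid points $\theta^-$ and $\theta^+$ at which it is below $1/2$ and at least $1/2$, respectively. The trial with $\theta^-$ does not have output $1$, and the trial with $\theta^+$ does not have output $0$.

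Let $\Delta=y_+-y_-$, and fix a rational $\Gamma$ within $1\%$ of the absolute constant $\Delta\Lambda\xi$. Put
\[
\theta_i=\theta^--p\,\Gamma\,(\nu_i-1/2).
\]
This seed is in the allowed range for large $n$.

\textbf{Step two: Comparison with a trial.} Suppose that all blocks before a given block of gate $i$ have the correct outputs. Let $\nu$ be the sum of its two input values, and assume first that $\nu\ge\nu_i$. Compare its run $x_j$ with the run $x_j'$ of the trial with $\theta^+$, and put $v_j=x_j-x_j'$.

Both inputs of the trial are $0$, so $Y-Y'=\nu\Delta+o(1)$. For small $\eta$, Lemma \ref{Lem:Wire} gives
\[
\Lambda v_0\ge p\big(\nu\Delta\Lambda\xi-\Gamma(\nu_i-1/2)-c\eta-o(1)\big)\ge p\Delta/3,\qquad\|v_0\|\le c_0\Lambda v_0,
\]
where the absolute constant $c_0$ does not depend on $\eta$. Take $\kappa_0$ from Lemma \ref{Lem:Cone}, and fix $\eta$ so small that also $c\eta<\kappa_0/2$ in (\ref{Eq:Lin}).

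As long as $y_j$ and $y_j'$ are both within $\eta$ of $y^*$, the hypothesis of Lemma \ref{Lem:Cone} holds, by (\ref{Eq:Lin}) and the last assertion of Lemma \ref{Lem:Wire}. Since $\Lambda v_j$ is bounded and $1.06^Kp\to\infty$, there is a first $j\le K$ at which $y_j$ or $y_j'$ is farther than $\eta$ from $y^*$. At this step, $(-1)^j\Lambda v_j>0$.

By Lemma \ref{Lem:Block}(3), $\Lambda v_j=y_j-y_j'+o(1)$. Hence
\[
(-1)^j(y_j-y^*)\ge\eta/2\qquad\text{or}\qquad(-1)^j(y_j'-y^*)\le-\eta/2 .
\]
The second alternative would give the trial output $0$. So our block has output $1$.

If $\nu<\nu_i$, use the trial with $\theta^-$ and put $v_j=x_j'-x_j$. The same argument shows that the trial has output $1$ or our block has output $0$, and the first alternative is excluded. Induction over the blocks completes the proof.\qed

\medskip
The arguments of this section use a solution only up to the end of the block under consideration. So they also apply to solutions defined on finitely many cycles.

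\section{The Mean-Field Approximation}

In this section, we first realize the schedule by a MAP and the lengths by a PH distribution. Then we show that the $N$-server system follows a solution for exponentially many cycles.

Let $\delta=n^{-c_d}$, where the integer $c_d$ is large in terms of $d$, and let $N_0=\delta^{-10}$. All Erlang distributions below have order $N_0$.

\textbf{The service times:} Draw a length $L$ as in Section 5. The service time is Erlang with mean $L/2-10\delta$.

\textbf{The slots:} Let $\tau_t=0.95$ for even $t$ and $\tau_t=0.05$ for odd $t$. Slot $t$ consists of a \emph{burst period}, which is Erlang with mean $\delta$, and a \emph{pause}, which is Erlang with mean $\tau_t-\delta$. The arrival rate per server is $a_t/\delta$ in the burst period and zero in the pause. The unequal durations will make the output of a gate visible in the mean delay.

\textbf{The epochs:} An \emph{epoch} consists of $B$ silent slots followed by cycles $0,1,2,\dots$, with the seeds of Theorem \ref{The:Sim}. After each cycle, the epoch ends with probability $4^{-n}$ and a new one begins. Slots are numbered from the start of cycle $0$.

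To realize the probability $4^{-n}$, the environment tosses a fair coin after each of the first $2n$ slots of a cycle. Its phase records whether all these coins have shown heads. It also records the Erlang stage, the position within the silent part or the cycle, and whether the cycle is cycle $0$. So there are polynomially many phases, the reachable ones form an irreducible chain, and all rates have polynomially bounded numerators and denominators.

The mean service time is $1+O(\delta+npP\ell)$, and its variance is $O(1/N_0+np(P\ell)^2)$. Also $\rho\le3A/\ell\le\varepsilon/(60d)$. Thus part (1) of Theorem \ref{The:Main} holds for large $n$.

Let $Z_t$ be the integral over slot $t$ of the number of waiting customers, divided by $N$. For a solution, let $q_t=E(Q-1)^+$ just after burst $t$.

\begin{The}\label{The:MF}
Let $n$ be large in terms of $d$ and $\varepsilon$, and let $N\ge N_0$. The system is stable. Consider its stationary version seen from the start of an epoch, and condition on the numbers of cycles in all epochs. Then $E[Z_t^2]=O(B^2)$ for every slot. With probability at least $1-2^{-n}$, there is a solution such that
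\[
|Z_t-\tau_tq_t|\le p
\]
for all slots of those cycles of this epoch whose number is at most $8^n$.
\end{The}

\textbf{Proof:} See Appendix C.\qed

\section{Performance Computation}

In this section, we first compute the delay on the period-two orbit. Then we prove the main theorem.

Consider a step of $\Psi_\infty$ from $x(y)$, and let $f=y+0.4$. The mean numbers of waiting customers in its seven slots are
\[
f,\quad f(1-y),\quad f,\quad f(1-fy),\quad f,\quad f(1-f^2y),\quad0 .
\]
Their sum over the even offsets is $3f$. Their sum over the odd offsets is $3f-U(y)$, where $U(y)=y(f+f^2+f^3)$.

A run begins in an even slot, and a step has odd length. So even steps begin in even slots and odd steps in odd slots. Two steps bring $6.8$ customers per server. With $f_\pm=y_\pm+0.4$, the waiting times per customer for the outputs $1$ and $0$ are therefore
\begin{align*}
W_1&=\big[3(f_++f_-)-0.05\,U(y_+)-0.95\,U(y_-)\big]/6.8,\\
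W_0&=\big[3(f_++f_-)-0.05\,U(y_-)-0.95\,U(y_+)\big]/6.8 .
\end{align*}
Lemma \ref{Lem:Map} gives $3(f_++f_-)\in(5.42,5.44)$, $U(y_-)\in(0.85,0.87)$ and $U(y_+)\in(1.71,1.73)$. Hence
\begin{equation}\label{Eq:W}
W_1>0.66,\qquad W_0<0.555 .
\end{equation}

\textbf{Proof of Theorem \ref{The:Main}:} Apply the construction to the network of Lemma \ref{Lem:Net}, and let $\chi=1\{\omega\in\mathcal L\}$. Part (1) and stability were established in Section 6.

Consider $\sum\tau_tq_t$ over one cycle of a solution. By Lemma \ref{Lem:Block} and (\ref{Eq:Dom}), the silent blocks and the non-ordinary servers contribute $O(P\ell B\beta)=o(1)$. In an active block, the slots outside the run and the first $2K$ steps contribute $O(H^2)$, which is $o(1)m$. If the output is $b$, the other steps contribute $3.4m(W_b+o(1))$, by (\ref{Eq:Out}), (\ref{Eq:Tail}) and Lemma \ref{Lem:Lip}. Since $A=3.4m(1+o(1))$, Theorem \ref{The:Sim} and Lemma \ref{Lem:Net} give
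\[
\sum\tau_tq_t=nA\,(W_\chi+o(1))
\]
in every cycle after the $2^n$th.

By Theorem \ref{The:MF}, the same formula holds for $E\sum Z_t$ in each cycle with number in $(2^n,8^n]$, given that the epoch reaches this cycle. The exceptional event contributes $O(2^{-n/2}P\ell B)$ by the Cauchy--Schwarz inequality. In any other cycle, and in the silent part of the epoch, $E\sum Z_t=O(B^2)$.

The mean number of cycles in an epoch is $4^n$. The mean number of cycles with number outside $(2^n,8^n]$ is $O(2^n)$. Every cycle brings $nA$ customers per server on average. By Little's formula, the mean waiting time is the expected sum of the $Z_t$ over an epoch divided by $4^nnA$. So it equals $W_\chi+o(1)$, and
\[
\mu E[T_d]=1+W_\chi+o(1)
\]
uniformly in $N\ge N_0$. By (\ref{Eq:W}), part (2) holds when $d$ exceeds an absolute constant and $n$ is large. This completes the proof.\qed

\section{Concluding Remarks}

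For every large fixed $d$, the stationary delay of a block-structured supermarket model can encode the result of any polynomial-space computation. The environment has only polynomially many phases and merely repeats a fixed schedule. The memory of the computation lies in the residual service times of a very small fraction of the servers, and the shortest-queue rule supplies the nonlinearity. Neither light load, nor nearly constant service times, nor the limit $N\to\infty$ removes this effect. So an efficient general method must restrict the input or the service law in some other way.

Three questions remain open:
\begin{itemize}
\item Does Theorem \ref{The:Main} hold for $d=2$? Our unstable fixed point needs a large $d$, and we have not computed $d_0$.
\item Does it hold for Poisson inputs, where the model would have to generate its own clock?
\item Does it hold for a single Erlang service law, where there are no long customers to act as wires?
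\end{itemize}

\section*{Three Appendices}

\subsection*{Appendix A: Proof of Lemma \ref{Lem:Large}}

Let $V_k=E(k-Q)^+$, so that $V_0=0$ and $V_k-V_{k-1}=1-u_k$. With $h(v)=1-(1-v)^d$, extended as a constant on each side of $[0,1]$, we have
\[
\big|\dot V_k+h(V_k-V_{k-1})\big|\le\zeta .
\]
Since $h$ is nondecreasing and Lipschitz, this system obeys the comparison principle, by induction on $k$.

(1) Put $b=d-1$ and $v=\psi(z)-\psi(z-1)\in(0,1)$. Then $e^{-bv}=1-\psi'(z)(1-e^{-b})$. By concavity,
\[
1-\psi'(z)=e^{-bv}\,\frac{1-e^{-b(1-v)}}{1-e^{-b}}\ge e^{-bv}(1-v)\ge(1-v)^d .
\]
So $\psi'(z)\le h(v)$, and $\psi(k-s)+\zeta s$ is a supersolution. It is nonnegative for $k=0$ and at least $k$ for $s=0$. This proves the first bound. In the exact burst from an idle server, $EQ(s)=s$. Hence
\[
\sum_{j>k}u_j^0(s)=s-k+V_k^0(s)\le s-k+\psi(k-s)=\psi(s-k).
\]

(2) For $j\le k$, the functions $V_j^0\pm(kb+\zeta s)$, with $b$ as in the statement, are a supersolution and a subsolution that enclose $V_j$ at $s=0$. Take differences in $j$.

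(3) For $s\le H$ we have $u_{H+1}^0\le\psi(0)\le1/4$. Where $u_H^0\ge1/2$, it follows that $r_H^0\le4\dot u_{H+1}^0$, and this part of the integral is at most $4\psi(0)\le c/d$. Elsewhere $r_H^0\le d2^{2-d}u_H^0\le d2^{2-d}\psi(s-H+1)$, whose integral is at most $cd2^{-d}$. This completes the proof.\qed

\subsection*{Appendix B: Proof of Lemma \ref{Lem:Lip}}

An exact burst solves
\[
\dot u_k=u_{k-1}^d-u_k^d,\qquad\dot o_k=r_{k-1}o_{k-1}-r_ko_k,\qquad\dot z_k=r_{k-1}z_{k-1}-r_kz_k,
\]
where $u_0=1$, $o_0=0$, and $r_0z_0$ stands for $\bar p(1-u_1^d)$. Each equation involves neighboring levels only, and these have comparable weights in the norm.

In case (1), $u_1\le0.999$ throughout. So the vector field differs from the constant field $\dot u_1=1$ by a field whose norm and Lipschitz constant are $o(1)$. Gronwall's inequality gives the claim. We turn to case (2), whose domain is convex.

\textbf{Step one: The variables $u_1,u_2$.} They form a closed cooperative system whose Jacobian has nonpositive column sums. So their derivatives with respect to their initial values lie in $[0,1]$. Also,
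\begin{equation}\label{Eq:Du}
\frac{\partial u_1(s)}{\partial u_1(0)}=\frac{\dot u_1(s)}{\dot u_1(0)},\qquad\dot u_1(0)\ge\frac12 .
\end{equation}
The function $w=e^{d(1-u_1)}-1$ satisfies $\dot w\le-dw$. Hence
\[
\dot u_1(a)\le d(1-u_1(a))\le w(a)\le e^{d(1-u_1(0)-a)}\le e^{-d/1000}.
\]
So $1-u_1(a)$ and its gradient are $o(1)$. Next,
\[
u_1(a)+u_2(a)=u_1(0)+u_2(0)+a-\int_0^au_2^d\,ds .
\]
This gives $u_2\le0.9995$ throughout. Then the integral and its gradient are $o(1)$, which proves the claim for $u_2$.

\textbf{Step two: Staying at level one.} Let $S(s)=\exp(-\int_0^sr_1)$. Since $\dot u_2=(u_1-u_2)r_1$,
\[
S(a)=\frac{1-u_2(a)}{1-u_2(0)}\exp\Big(-\int_0^ah\,ds\Big),\qquad h(u_1,u_2)=\frac{(1-u_1)r_1}{1-u_2}.
\]
Put $\bar u=\max\{u_1,0.9999\}$. Summing geometric series, we find that $r_1$ and $\partial r_1/\partial u_2$ are at most $c\bar u^d$, and $\partial r_1/\partial u_1\le cd\bar u^d$. Therefore
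\[
|h|+\Big|\frac{\partial h}{\partial u_2}\Big|\le\frac cd,\qquad\Big|\frac{\partial h}{\partial u_1}\Big|\le c\big(1+d(1-u_1)\big)\bar u^d .
\]
The last bound has integral at most $c/d$ over $u_1\in[0,1]$. Differentiate $\int_0^ah\,ds$ with respect to the initial values, and use (\ref{Eq:Du}) to change variables from $s$ to $u_1$ in the term containing $\partial h/\partial u_1$. This shows that the integral and its gradient are at most $c/d$. So $S(a)-(1-g)$ and its gradient are $o(1)$.

The claim for $o_1$ and $z_1$ now follows from
\begin{align*}
o_1(s)&=o_1(0)S(s),\\
z_1(s)&=z_1(0)S(s)+\bar p\big[(u_1-u_2)(s)-(u_1-u_2)(0)S(s)\big].
\end{align*}
These formulas also show that $(u_1,u_2,o_1,z_1)(s)$ is $cd^2$-Lipschitz in the initial law, for every $s\le a$.

\textbf{Step three: The other variables.} Consider $o_1+o_2$, $z_1+z_2-\bar pu_1$, and $u_k,o_k,z_k$ for $k\ge3$. Every term in their time derivatives contains a factor $u_k^d$ or $r_k$ with $k\ge2$. So these derivatives have norm and Lipschitz constant at most $cd^2(0.9995)^d$, as functions of the current law. By Step two and Gronwall's inequality, the changes in these variables over the burst have norm and Lipschitz constant at most $cd^4(0.9995)^d$, as functions of the initial law. This completes the proof.\qed

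\subsection*{Appendix C: Proof of Theorem \ref{The:MF}}

\textbf{Step one: Stability and busy periods.} Give each server a dominating queue, which receives a copy of every customer who samples that server. Each real customer leaves no later than its copy. A dominating queue is a MAP/PH/1 queue with load at most $d\rho<1$. So the queue lengths are tight. The empty state is reachable from every state, and hence the system, together with its dominating queues, is positive recurrent.

Under the stated conditioning, the sizes $a_t$ are fixed and the Erlang periods are independent. With $\vartheta=1/(P\ell)$, a service time $X$ satisfies $Ee^{\vartheta X}\le1+3\vartheta$. So the work $X_t$ brought to a dominating queue in slot $t$ satisfies $Ee^{\vartheta X_t}\le e^{6\vartheta da_t}$. The duration $Y_t$ of the pause satisfies $Ee^{-\vartheta Y_t}\le e^{-\vartheta\tau_t/2}$.

By (\ref{Eq:Load}), the work of $i\ge\ell$ consecutive slots exceeds their total pause time with probability at most $e^{-\vartheta i/8}$. Hence a dominating queue is busy throughout $B$ given slots with probability at most $e^{-n^3/9}$. The customers it holds during a slot all arrived in its current busy period or in this slot, so their number has fourth moment $O(B^4)$. This gives $E[Z_t^2]=O(B^2)$.

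\textbf{Step two: Punctual departures.} Call an Erlang variable \emph{accurate} if its relative deviation from its mean is at most $\delta^2$. It fails to be so with probability at most $2e^{-N_0\delta^4/8}$.

Call a server \emph{bad} for slot $t$ if its dominating queue is busy throughout the preceding $B$ slots, or if in these slots and slot $t$ it receives more than $B$ customers or an inaccurate service time. This has probability at most $e^{-n^3/10}$. By the Cauchy--Schwarz and Markov inequalities, the following holds outside an event of probability $e^{-n^2}$: the bad servers and all the customers they hold during slot $t$ number at most $\delta N$, and all Erlang periods within $2B^2$ slots of $t$ are accurate. We work on this event.

A customer \emph{starts in slot} $t'$ if its service begins in the burst period of $t'$ or in the pause before it. Its \emph{due slot} is $t'$ plus its length. At a server that is not bad, each busy period that meets slot $t$ began in a burst period at most $B$ slots earlier. Consider its $i$th customer, where $i\le B$, among those who have arrived by the end of slot $t$.

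Lengths are even, and two consecutive slots have mean duration $1$. The accumulated errors of the services and of the slots are each at most $\delta$, and the first service began within $2\delta$ of the start of its slot. So this customer leaves between $10i\delta-4\delta$ and $10i\delta+2\delta$ time units before its due slot begins. Thus a server that is not bad obeys the slotted service rule in slot $t$, and its departures occur in the last $12B\delta$ time units of the pause.

\textbf{Step three: One slot.} Give a customer in service with due slot $t''$ the residual length $\max\{1,t''-t\}$ in slot $t$. Let $\hat x_t$ be the empirical law of the server states at the start of slot $t$. Let $\Pi_t$ be the transition matrix, over slot $t$, of a tagged server that uses the rates of the exact burst started from $\hat x_t$.

Condition on the environment, and reveal each service time when the service begins. Measure time in the burst period by the integrated arrival rate per server, which ends at $a_t(1+O(\delta^2))\le2H$. The empirical law is the sum of its initial value, the integral of the drift of an exact burst, a martingale, and the jumps caused by departures.

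The drift is $O(1)$-Lipschitz in $\ell^1$. Only bad servers have departures in the burst period, so the last term has $\ell^1$ norm at most $2\delta$. Each coordinate of the martingale has jumps of size $1/N$ at total rate at most $N$. By the exponential martingale inequality, its supremum exceeds $\delta$ with probability at most $2\exp(-N\delta^2/(8H))$.

Apply this bound to the at most $B^2$ states of level at most $B$. The other states have empirical mass at most $\delta$. So the $\ell^1$ distance from the empirical law to any probability law is at most $2\delta$ plus twice their distance on the former states. Gronwall's inequality now bounds the distance to the exact burst by $O(B^2e^{O(H)}\delta)$.

In the pause, the servers that are not bad follow the slotted rule, and the lengths of their next customers are independent. Hoeffding's inequality bounds the fluctuation in each of the same coordinates by $\delta$. Altogether, outside an event of probability $2e^{-n^2}$,
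\begin{equation}\label{Eq:Loc}
\|\hat x_{t+1}-\hat x_t\Pi_t\|_1\le\delta',\qquad\delta'=O(B^2e^{O(H)}\delta).
\end{equation}
Since $H=O(\log n)$, we can choose $c_d$ so that $B^3\delta'\le p^3$. By a union bound, all the events above hold in all slots of the cycles numbered at most $8^n$, with probability at least $1-2^{-n}$.

\textbf{Step four: The errors do not accumulate.} Fix such a realization. Start a tagged server idle at slot $0$, run it with the rates that define the matrices $\Pi_t$, and let $x_t$ be its law at the start of slot $t$. Put $t'=\max\{0,t-B^3\}$. Stochastic matrices do not increase $\ell^1$ distances, so (\ref{Eq:Loc}) gives
\[
\|\hat x_t-\hat x_{t'}\Pi_{t'}\cdots\Pi_{t-1}\|_1\le p^3 .
\]

If $t'=0$, then $\|\hat x_0-x_0\|_1\le2\delta$, because the preceding $B$ slots are silent and so only bad servers are busy.

If $t'>0$, both $\hat x_{t'}$ and $x_{t'}$ give mass at most $\delta$ to levels above $B$. Drive two tagged servers, started at levels at most $B$, by the same candidates and the same acceptance variables. Both are dominated by a queue that starts with total length $B^2$ and accepts every candidate. By the Chernoff bound following (\ref{Eq:Load}), this queue empties within $B^3$ slots with probability at least $1-\delta$. From then on the two servers agree.

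In both cases $\|\hat x_t-x_t\|_1=O(p^3)$. During burst $t$, the law of the tagged server and the exact burst from $\hat x_t$ evolve under the same rates, so they stay within $O(p^3)$ of each other. Hence these rates are within $O(p^3)\le p^2$ of the rates of the tagged server's own law. The tagged server is therefore a solution.

Finally, at a server that is not bad, the number of waiting customers is at most $B$. It is constant from the end of the burst period until the last $12B\delta$ time units of the slot. The bad servers contribute $O(\delta)$ to $Z_t$. With (\ref{Eq:Dom}), we obtain
\[
|Z_t-\tau_tq_t|=O(B^2\delta+Bp^3)\le p .
\]
This completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AR} R. Aghajani and K. Ramanan (2019). The hydrodynamic limit of a randomized load balancing network. \emph{Ann. Appl. Probab.} 29, 2114--2174.

\bibitem{App} L. Appeltant et al. (2011). Information processing using a single dynamical node as complex system. \emph{Nature Communications} 2, 468.

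\bibitem{BLP} M. Bramson, Y. Lu and B. Prabhakar (2012). Asymptotic independence of queues under randomized load balancing. \emph{Queueing Systems} 71, 247--292.

\bibitem{ET} P. Erd\H{o}s and P. Tur\'an (1941). On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16, 212--215.

\bibitem{EWY} K. Etessami, D. Wojtczak and M. Yannakakis (2010). Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. \emph{Performance Evaluation} 67, 837--857.

\bibitem{Gam02} D. Gamarnik (2002). On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math. Oper. Res.} 27, 272--293.

\bibitem{Gam07} D. Gamarnik (2007). On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. \emph{Math. Oper. Res.} 32, 257--265.

\bibitem{GK} D. Gamarnik and D. Katz (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Ann. Appl. Probab.} 19, 2008--2037.

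\bibitem{Gol} L.M. Goldschlager (1977). The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9(2), 25--29.

\bibitem{Gra} C. Graham (2000). Chaoticity on path space for a queueing network with selection of the shortest queue among several. \emph{J. Appl. Probab.} 37, 198--211.

\bibitem{HG} D. Hurtado-Lange and I. Grosof (2026). Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387.

\bibitem{Kur} T.G. Kurtz (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.} 7, 49--58.

\bibitem{LL10} Q.L. Li and J.C.S. Lui (2010). Doubly exponential solution for randomized load balancing models with Markovian arrival processes and PH service times. arXiv:1009.4970.

\bibitem{LL} Q.L. Li and J.C.S. Lui (2014). Block-structured supermarket models. arXiv:1406.0285.

\bibitem{LM} M.J. Luczak and C. McDiarmid (2006). On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34, 493--527.

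\bibitem{Mit} M. Mitzenmacher (1996). \emph{The Power of Two Choices in Randomized Load Balancing}. Ph.D. thesis, University of California, Berkeley.

\bibitem{Neu} M.F. Neuts (1981). \emph{Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins University Press.

\bibitem{PT} C.H. Papadimitriou and J.N. Tsitsiklis (1999). The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24, 293--305.

\bibitem{Sin} D. Singer (1978). Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.} 35, 260--267.

\bibitem{Ste} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer and S. Yanchuk (2021). Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. \emph{Nature Communications} 12, 5164.

\bibitem{VH} B. Van Houdt (2018). Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239.

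\bibitem{VDK} N.D. Vvedenskaya, R.L. Dobrushin and F.I. Karpelevich (1996). Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Problems of Information Transmission} 32, 15--27.

\end{thebibliography}

\end{document}
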